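# A Short Proof of the Iteration Bound for Self-Regular Interior-Point Methods for Nonlinear $P_*(\kappa)$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Roos, Terlaky and Yoshise proved an $O\big(n^{\frac{q+1}{2q}}\log\frac n\epsilon\big)$ iteration bound for large-update interior-point methods based on a self-regular proximity of barrier degree $q$. Their theorem assumes a continuously differentiable $P_*(\kappa)$ mapping, a relative Lipschitz condition on its Jacobian, and a strictly feasible starting point of bounded proximity. We give a short, self-contained proof of this theorem, including its explicit constants. The proof shows that a damped Newton step moves the scaled vector by a gradient step on the proximity, up to a relative error of one third. Completing a square then gives the decrease. The second of the two conditions defining self-regularity is never used, and the barrier degree and $\kappa$ enter the resulting bound additively instead of as a product.

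## 1 Introduction

Given $f:\mathbb R^n\to\mathbb R^n$, the complementarity problem (CP) asks for a pair $(x,s)$ with

$$s=f(x),\qquad (x,s)\ge 0,\qquad xs=0 .$$

Products, quotients and roots of vectors are taken componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. A pair is *strictly feasible* if $x>0$ and $s=f(x)>0$. Interior-point methods keep such a pair, hold $v=\sqrt{xs/\mu}$ near $e$, and drive $\mu$ to zero. Large-update methods reduce $\mu$ by a constant factor each time.

Kojima, Megiddo, Noma and Yoshise [6] developed these methods for linear $P_*(\kappa)$ problems. Jansen, Roos, Terlaky and Yoshise [5] treated nonlinear problems under a smoothness condition. Peng, Roos and Terlaky [9] introduced self-regular proximities $\Psi(v)$ for linear and semidefinite optimization. With Yoshise they extended the resulting large-update bound to nonlinear $P_*(\kappa)$ CPs [11, Theorem 4.11]; see also the book [10]. That theorem is the subject of this paper.

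The proof in [11] uses exponential convexity of the kernel to split the new proximity into a primal and a dual part. It majorizes their sum by an integral, and then estimates the minimizer of the majorant through the roots of two nonlinear equations. Bai, El Ghami and Roos [1] streamlined this scheme for linear optimization, and it was carried over to linear $P_*(\kappa)$ problems in [4, 7]. These later analyses cover other kernels too, but only affine mappings. They retain the splitting and the majorant, and they locate the step through an inverse function of the kernel's derivative.

The proof below has no splitting, no auxiliary majorant to minimize, and no equation for the step size. It rests on one estimate: a step of size $\alpha$ in the admissible range gives

$$\Big\|v^+-\Big(v-\frac\alpha2\nabla\Psi(v)\Big)\Big\|\le\frac\alpha6\|\nabla\Psi(v)\| .$$

All the information about $f$ goes into this inequality. What remains is ordinary gradient descent for a separable function of $v$.

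Several ingredients are known. Lemma 2.1 is essentially from [6, 5]. Proposition 3.1 and the final counting argument are from [9]. That the scaled direction is the negative gradient of $\Psi$ is the starting point of [9, 1]. Comparing the new $v$ with the average of the scaled primal and dual points is familiar from full-step analyses such as Darvay's [3], and descent with relative gradient errors is classical [12]. The contribution here is to combine the last two ideas for damped steps far from the central path. Every fact used is proved below.

Section 2 states the assumptions on the problem and bounds the search direction. Section 3 describes the proximity and the algorithm. Section 4 proves the iteration bound, and Section 5 contains some remarks.

## 2 Preliminaries on $P_*(\kappa)$ Mappings

Let $\kappa\ge0$. The mapping $f$ is a *$P_*(\kappa)$ mapping* if, for all $x,y\in\mathbb R^n$, the vector $u=(y-x)(f(y)-f(x))$ satisfies

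$$\sum_{i} u_i+4\kappa\sum_{i}\max(u_i,0)\ge0 . \tag{1}$$

As in [11], we assume the following.

**A.1** A strictly feasible pair $(x^0,s^0)$ is given.

**A.2** $f$ is a continuously differentiable $P_*(\kappa)$ mapping, with Jacobian $\nabla f$.

For a strictly feasible pair, $\mu>0$ and $g\in\mathbb R^n$, put $v=\sqrt{xs/\mu}$ and consider the Newton-type system

$$\Delta s=\nabla f(x)\Delta x,\qquad d_x+d_s=-g,\qquad\text{where } d_x=\frac vx\,\Delta x,\quad d_s=\frac vs\,\Delta s. \tag{2}$$

**Lemma 2.1.** *Under A.2, system (2) has a unique solution, and*

$$\|d_x\|^2+\|d_s\|^2\le(1+2\kappa)\|g\|^2 .$$

**Proof.** Take any solution. Apply (1) with $y=x+t\Delta x$, divide by $\mu t^2$, and let $t\to0$. By continuity, (1) holds for $u=\Delta x\Delta s/\mu=d_xd_s$. Since $4u_i\le(d_x+d_s)_i^2=g_i^2$, we get $d_x^Td_s\ge-\kappa\|g\|^2$. The bound follows from $\|d_x\|^2+\|d_s\|^2=\|g\|^2-2d_x^Td_s$. Taking $g=0$ shows that the square linear system (2) is nonsingular. □

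## 3 The Interior-Point Method for $P_*(\kappa)$ CPs

The kernel is a twice continuously differentiable function $\psi$ on $(0,\infty)$ satisfying the following condition.

**C.1** $\psi(1)=\psi'(1)=0$, and there are constants $p,q\ge1$ and $0<\nu_1\le\nu_2$ such that

$$\nu_1\,(t^{p-1}+t^{-q-1})\le\psi''(t)\le\nu_2\,(t^{p-1}+t^{-q-1})\qquad(t>0).$$

In [11] a kernel is *self-regular* if it also satisfies the exponential convexity condition C.2, namely $\psi(t_1t_2)\le\frac12(\psi(t_1^2)+\psi(t_2^2))$. We do not assume C.2. The kernel with $\nu_1=\nu_2=1$ is denoted by $\Upsilon_{p,q}$. For $v>0$ write

$$\Psi(v)=\sum_i\psi(v_i),\qquad g=\nabla\Psi(v),\qquad\sigma=\|g\|,$$

$$m=\Big(1+\frac{q\sigma}{\nu_1}\Big)^{-1/q}\le1,\qquad M=\Big(1+\frac{p\sigma}{\nu_1}\Big)^{1/p}\ge1 .$$

For $\tau>0$ and $0<\theta<1$, put $\vartheta=(1-\theta)^{-1/2}$ and, as in [11, (54)],

$$\psi_0=\frac{\nu_2}{\nu_1}\vartheta^{p+1}\tau+\nu_2\,\vartheta\,\Upsilon_{p,q}'(\vartheta)\sqrt{\frac{2n\tau}{\nu_1}}+n\,\nu_2\Upsilon_{p,q}(\vartheta).$$

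**Proposition 3.1.** *Under C.1, for every $v>0$:*

(i) $\frac{\nu_1}2\|v-e\|^2\le\Psi(v)\le\frac{\sigma^2}{2\nu_1}$;

(ii) $m\le v_i\le M$ *for all $i$;*

(iii) *if $\Psi(v)\le\tau$, then $\Psi(\vartheta v)\le\psi_0$.*

**Proof.** (i) We have $\psi''\ge\nu_1$. Taylor expansion at $e$ gives the first inequality. Expansion at $v$ gives the second:

$$0=\Psi(e)\ge\Psi(v)-\sigma\|v-e\|+\frac{\nu_1}2\|v-e\|^2\ge\Psi(v)-\frac{\sigma^2}{2\nu_1}.$$

(ii) Integrate the lower bound in C.1 between $1$ and $v_i$. This gives $\sigma\ge|\psi'(v_i)|\ge\nu_1(v_i^p-1)/p$ if $v_i\ge1$, and $\sigma\ge|\psi'(v_i)|\ge\nu_1(v_i^{-q}-1)/q$ if $v_i\le1$.

(iii) Let $c=\vartheta^{p+1}\nu_2/\nu_1$. By C.1, $\vartheta^2\psi''(\vartheta t)\le c\,\psi''(t)$. Thus $\psi(\vartheta t)-c\,\psi(t)$ is concave and lies below its tangent at $t=1$:

$$\psi(\vartheta t)\le c\,\psi(t)+\vartheta\psi'(\vartheta)(t-1)+\psi(\vartheta).$$

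Sum this over $t=v_i$. By (i), $\sum_i|v_i-1|\le\sqrt{2n\tau/\nu_1}$. By integration of C.1, $0\le\psi'(\vartheta)\le\nu_2\Upsilon'_{p,q}(\vartheta)$ and $\psi(\vartheta)\le\nu_2\Upsilon_{p,q}(\vartheta)$. □

**Algorithm.** The inputs are $\tau\ge\nu_1^{-1}$, $\theta\in(0,1)$, $\epsilon\in(0,n)$, a step parameter $\lambda>0$, and a strictly feasible pair with $\Psi(\sqrt{x^0s^0})\le\tau$. Start from $(x,s,\mu)=(x^0,s^0,1)$. Throughout, $v$ denotes the current value of $\sqrt{xs/\mu}$. While $n\mu\ge\epsilon$, repeat:

1. Set $\mu:=(1-\theta)\mu$.
2. While $\Psi(v)\ge\tau$, perform an *iteration*: solve (2) with $g=\nabla\Psi(v)$, take $\alpha=\lambda\sigma^{-\frac{q+1}q}$, and set $x:=x+\alpha\Delta x$ and $s:=f(x)$.

In step 2, any other step size is also allowed if it preserves strict feasibility and lowers $\Psi$ by at least $\frac\lambda4\sigma^{\frac{q-1}q}$. This covers line searches.

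The last assumption concerns the smoothness of $f$.

**A.3** There is $\mathcal L\ge0$ such that, whenever the algorithm computes a direction,

$$\Big\|\frac vs\big(\nabla f(x+t\Delta x)-\nabla f(x)\big)\Delta x\Big\|\le\mathcal L\,t\,\|d_s\|\qquad\text{for }0\le t<\hat\alpha:=\min\Big\{1,\frac{\min_iv_i}{\sigma\sqrt{1+2\kappa}}\Big\}.$$

This is the special case $\chi=te$ of [11, (32)], the scaled form of the smoothness assumption made there. It holds with $\mathcal L=0$ if $f$ is affine. (The copy of [11] used here lacks the passage with the unscaled assumption and the algorithm listing. The formulations above follow Section 4 of [11].)

## 4 Complexity of the algorithm

Throughout this section A.1–A.3 and C.1 hold. Put $\nu_3=(1+\mathcal L)\sqrt{1+2\kappa}\ge1$ and

$$K_1=2\nu_2\Big(1+\frac p{\nu_1}\Big)+p-1,\qquad K_2=2\nu_2\Big(1+\frac q{\nu_1}\Big)+q+1,\qquad K_3=2\nu_3(\nu_3+1),$$

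$$K=\max\big\{K_1,\ (1+\nu_1^{-1})K_2,\ (1+\nu_1^{-1})K_3\big\}.$$

### 4.1 Two ingredients for the proximity estimate

Fix a strictly feasible iterate at which a direction is computed, and suppose that

$$\sigma\ge1,\qquad 0<\alpha\le K^{-1}\sigma^{-\frac{q+1}q}. \tag{3}$$

Since $\sigma\ge1$, Bernoulli's inequality gives $m^{-1}\le(1+q/\nu_1)^{1/q}\sigma^{1/q}\le(1+\nu_1^{-1})\sigma^{1/q}$. Hence (3) implies

$$K_1\alpha\sigma\le1,\qquad K_2\alpha\sigma\le m,\qquad K_3\alpha\sigma\le m. \tag{4}$$

Write $x^+=x+\alpha\Delta x$ and $s^+=f(x^+)$. The first lemma identifies the step as an inexact gradient step.

**Lemma 4.1.** *Under (3), the pair $(x^+,s^+)$ is strictly feasible, and $v^+=\sqrt{x^+s^+/\mu}$ satisfies*

$$\Big\|v^+-v+\frac\alpha2\,g\Big\|\le\frac{\alpha\sigma}6 .$$

**Proof.** Let $\delta=\nu_3\alpha\sigma$. By (4),

$$\delta\le\frac m{2(\nu_3+1)}\le\frac m4 . \tag{5}$$

Since $m\le\min\{1,\min_iv_i\}$, this gives $\alpha<\hat\alpha$. Define

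$$a=\frac vx\,x^+=v+\alpha d_x,\qquad b=\frac vs\,s^+=v+\alpha d_s+r,$$

where $r=\int_0^\alpha\frac vs\big(\nabla f(x+t\Delta x)-\nabla f(x)\big)\Delta x\,dt$. By A.3 and Lemma 2.1,

$$\|r\|\le\tfrac12\mathcal L\alpha^2\sigma\sqrt{1+2\kappa}\le\tfrac12\alpha\delta,\qquad \|(a-v,\,b-v)\|\le\alpha\sigma\sqrt{1+2\kappa}\,\big(1+\tfrac12\mathcal L\alpha\big)\le\delta .$$

Therefore $a_i,b_i\ge m-\delta\ge\frac34m$, which proves strict feasibility. Also $\|a-b\|^2\le2\delta^2$.

Now $v^+$ is the geometric mean of $a$ and $b$, while their arithmetic mean is $v-\frac\alpha2g+\frac r2$. Thus

$$v^+-v+\frac\alpha2\,g=\frac r2-\frac{(a-b)^2}{2(\sqrt a+\sqrt b)^2}.$$

Every component of the last denominator is at least $6m$, and $\|(a-b)^2\|\le\|a-b\|^2$. Using $\sigma/m\ge1$ and then (5), the norm of the right side is at most

$$\frac{\alpha\delta}4+\frac{\delta^2}{3m}\le\frac{(1+\nu_3)\,\delta}{3m}\,\alpha\sigma\le\frac{\alpha\sigma}6 .\qquad\square$$

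The second lemma bounds the curvature of the kernel within reach of the step.

**Lemma 4.2.** *Under (3), every $t\in[m-\alpha\sigma,\,M+\alpha\sigma]$ is positive and satisfies $\psi''(t)\le1/\alpha$.*

**Proof.** Positivity follows from (4), as $K_2>1$. The function $t^{1-p}$ is convex and nonincreasing, and $t^{q+1}$ is convex and increasing. Their tangents at $M\ge1$ and at $m$ give the first inequality in each line below, and (4) gives the second:

$$t^{1-p}\ge M^{-p}\big(1-(p-1)\alpha\sigma\big)\ge2\nu_2\alpha\,M^{-p}\Big(1+\frac p{\nu_1}\Big)\sigma\ge2\nu_2\alpha,$$

$$t^{q+1}\ge m^{q}\big(m-(q+1)\alpha\sigma\big)\ge2\nu_2\alpha\,m^{q}\Big(1+\frac q{\nu_1}\Big)\sigma\ge2\nu_2\alpha .$$

The third inequality in each line uses $\sigma\ge1$ and the definition of $M$ or $m$. By C.1, $\psi''(t)\le\nu_2(t^{p-1}+t^{-q-1})\le1/\alpha$. □

### 4.2 The proximity after one step

**Theorem 4.3.** *Under (3), the new pair is strictly feasible and $\Psi(v^+)\le\Psi(v)-\frac14\alpha\sigma^2$.*

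**Proof.** Let $h=v^+-v$. Lemma 4.1 gives strict feasibility, and it shows that both $\|h\|$ and $\|h+\alpha g\|$ are at most $\frac23\alpha\sigma$. By Proposition 3.1(ii), Lemma 4.2 therefore applies to every coordinate along the segment from $v$ to $v^+$. Taylor's theorem gives

$$\Psi(v^+)-\Psi(v)\le g^Th+\frac{\|h\|^2}{2\alpha}=\frac{\|h+\alpha g\|^2-\alpha^2\sigma^2}{2\alpha}\le-\frac5{18}\,\alpha\sigma^2\le-\frac14\,\alpha\sigma^2.\qquad\square$$

### 4.3 The iteration bound

**Theorem 4.4.** *Assume A.1–A.3 and C.1. Let the inputs be as in Section 3, with $0<\lambda\le1/K$. Then the algorithm is well defined, its iterates are strictly feasible, and it stops after at most*

$$\left\lceil\frac{8q\,\nu_1^{-\frac{q-1}{2q}}}{\lambda\,(q+1)}\;\psi_0^{\frac{q+1}{2q}}\right\rceil\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil \tag{6}$$

*iterations. The final pair satisfies $x^Ts\le\epsilon\big(1+\sqrt{2\tau/(n\nu_1)}\big)^2$.*

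**Proof.** Let $\gamma=\frac{q+1}{2q}\le1$. At each iteration Proposition 3.1(i) gives $\sigma^2\ge\nu_1\Psi(v)\ge\nu_1\tau\ge1$, so the default step satisfies (3). By Theorem 4.3, each iteration preserves strict feasibility and lowers $\Psi$ by at least

$$\frac\lambda4\,\sigma^{\frac{q-1}q}\ge\frac\lambda4\,\big(\nu_1\Psi(v)\big)^{1-\gamma}.$$

By concavity of $t^\gamma$, it lowers $\Psi^\gamma$ by at least $\gamma\lambda\nu_1^{1-\gamma}/4$.

An update of $\mu$ replaces $v$ by $\vartheta v$, so afterwards $\Psi\le\psi_0$ by Proposition 3.1(iii). Since $\Psi\ge0$, at most $4\psi_0^\gamma/(\gamma\lambda\nu_1^{1-\gamma})$ iterations follow each update. This is the first factor in (6). The second factor bounds the number of updates, because $(1-\theta)^k<\exp(-\theta k)$ for $k\ge1$.

Finally, $x^Ts=\mu\|v\|^2$, and at termination $n\mu<\epsilon$ and $\|v\|\le\sqrt n+\sqrt{2\tau/\nu_1}$. □

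The bound in [11] is stated in terms of $\nu_4=\nu_3^2+\mathcal L\sqrt{1+2\kappa}/\nu_2$ and a constant $\nu_5$. By [11, (52)], the latter is given by

$$\frac1{\nu_5}=\max\Big\{2\nu_2\nu_4\Big(1+\frac p{\nu_1}\Big)+\nu_3(p-1),\ \ (1+\nu_1^{-1})\Big[2\nu_2\nu_4\Big(1+\frac q{\nu_1}\Big)+\nu_3(q+1)\Big]\Big\}.$$

**Corollary 4.5** ([11, Theorem 4.11]). *Under the assumptions of Theorem 4.4, the choice $\lambda=\nu_5$ is admissible. Hence (6) holds with $\lambda=\nu_5$.*

**Proof.** We have $\nu_4\ge\nu_3^2\ge1$. So the first entry of the maximum is at least $K_1$, and the square bracket is at least $K_2$. Since $\nu_2q/\nu_1\ge1$ and $q+1\ge2$, the bracket is also at least $2\nu_3^2+2\nu_3=K_3$. Thus $K\le1/\nu_5$. □

The three special cases listed in [11, Theorem 4.11] follow by substituting $\kappa=\mathcal L=0$, or $\nu_1=\nu_2=1$, or both.

For $\psi=\Upsilon_{p,q}$ we have $K=\max\{3p+1,\ 6q+6,\ 4\nu_3(\nu_3+1)\}$. If $p$ and $\theta$ are fixed and $\tau=O(n)$, then $\psi_0=O(n)$ uniformly in $q$. For $n\ge3$ and $\epsilon\le1$, the choice $\lambda=1/K$ then gives

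$$O\Big(\big(q+(1+\kappa)(1+\mathcal L)^2\big)\,n^{\frac{q+1}{2q}}\log\frac n\epsilon\Big) \tag{7}$$

iterations. The constant $1/\nu_5$ gives the product of $q$ and $(1+\kappa)(1+\mathcal L)^2$ in place of their sum.

## 5 Concluding Remarks

Condition C.2 plays no part in the proof. It had been removed for linear optimization in [9], and Section 5 of [11] anticipates, without proof, that it can be removed for CPs. Theorem 4.4 confirms this with no loss in the constants. The convention $\max_iv_i>1$ of [11, Remark 3.4] and the existence of the central path are not needed either.

For affine $f$ and $q=\log n$, bound (7) becomes $O\big((\kappa+\log n)\sqrt n\log\frac n\epsilon\big)$. The bound usually quoted for large-update kernel methods is $O\big((1+2\kappa)\sqrt n\log n\log\frac n\epsilon\big)$; see, for example, [2]. This comparison concerns large-update kernel methods only. Small-neighborhood methods for linear problems have no factor $\log n$, and Ma, Végh and Vladu [8] recently obtained square-root dependence on $1+\kappa$ for such a method, at the cost of a higher power of $n$.

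As in [11], the starting point is assumed to be given. Finding one for a general nonlinear $P_*(\kappa)$ CP is not addressed here.

## References

[1] Y.Q. Bai, M. El Ghami and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, 15:101–128, 2004.

[2] M. Bouafia and A. Yassine. An efficient multi parametric kernel function for large and small-update methods interior point algorithm for $P_*(\kappa)$-horizontal linear complementarity problem. *RAIRO Oper. Res.*, 57:1599–1616, 2023.

[3] Zs. Darvay. New interior point algorithms in linear programming. *Adv. Model. Optim.*, 5:51–92, 2003.

[4] M. El Ghami and T. Steihaug. Kernel-function based primal-dual algorithms for $P_*(\kappa)$ linear complementarity problems. *RAIRO Oper. Res.*, 44:185–205, 2010.

[5] B. Jansen, C. Roos, T. Terlaky and A. Yoshise. Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems. *Math. Program.*, 78:315–345, 1997.

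[6] M. Kojima, N. Megiddo, T. Noma and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer, 1991.

[7] G. Lesaja and C. Roos. Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. *SIAM J. Optim.*, 20:3014–3039, 2010.

[8] H. Ma, L.A. Végh and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[9] J. Peng, C. Roos and T. Terlaky. Self-regular proximities and new search directions for linear and semidefinite optimization. Technical report, McMaster University, 2000. Journal version: *Math. Program.*, 93:129–171, 2002.

[10] J. Peng, C. Roos and T. Terlaky. *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms.* Princeton University Press, 2002.

[11] J. Peng, C. Roos, T. Terlaky and A. Yoshise. Self-regular proximities and new search directions for nonlinear $P_*(\kappa)$ complementarity problems. Report No. 890, University of Tsukuba, December 2000.

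[12] B.T. Polyak. *Introduction to Optimization.* Optimization Software, New York, 1987.
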